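# A Single-Identity Proof of the ReTaSA Error Bound for Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous target shift, the importance weight function solves an ill-posed integral equation. Kim, Zhang, Zhao and Tian (2024) estimate it by kernel smoothing and Tikhonov regularization, and their main theorem bounds the error of this estimator, called ReTaSA. We give a short proof of that theorem from one algebraic identity and elementary moment calculations. The resulting bound is stronger: the middle term and the logarithmic factors disappear. The same argument covers signed higher-order kernels, which the original statement excludes. They require one additional term, and an example shows that the original bound can fail for them.

## 1 Introduction

Consider a regression problem with features $\mathbf x\in\mathbb R^p$ and response $y\in\mathbb R$. Labeled data come from a source distribution, and only features are observed in the testing domain. Target shift means that the two domains share the law of $\mathbf x$ given $y$ but may differ in the law of $y$. The testing risk is then a reweighted source risk, so adaptation comes down to estimating the weight. Theorem 1 of Kim et al. (2024) gives consistency and a rate for the ReTaSA estimator of this weight. Our purpose is to prove it more simply.

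**Related Work.** Zhang et al. (2013) and Nguyen et al. (2016) estimate continuous weights by distribution matching. Guarantees for other estimators, under other assumptions, are given by Azizzadenesheli (2020), Liu and Guo (2026), and Liu, Wang and Han (2026).

The closest work is Kim et al. (2024) and the analysis of instrumental regression by Darolles et al. (2011). As outlined in their Remark 6, Kim et al. pass through the population Tikhonov solution and split the error into three parts. In Darolles et al., this scheme needs a spectral bound on the regularization bias, Hilbert–Schmidt rates for two estimated operators, a comparison of two resolvents, and a bound on a smoothed residual.

Our ingredients have precedents. Comparing a Tikhonov estimator with a slightly displaced true solution is a device from deterministic regularization theory (Neubauer, 1989). Inner products weighted by estimated densities appear in Carrasco et al. (2007). Our double-sum calculation is that of Hoeffding (1948), and its diagonal is a leave-in bias of the kind studied by Cattaneo and Jansson (2018).

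**Our Contributions.**

1. We replace the three-part decomposition by one identity. Of the four steps listed above, only the residual bound survives, and we prove it in full. The estimated operators need to converge on just one function each.
2. We sharpen the bound. The only imported statistical fact is uniform consistency, with no rate, of two marginal density estimates.
3. We extend the result to signed kernels and show that this extension needs a correction term.

## 2 The Integral Equation and Its Regularization

Let $(\mathbf x_i,y_i)$, $i\le n$, be an i.i.d. source sample in $[0,1]^p\times[0,1]$. Let $\mathbf x_{n+1},\dots,\mathbf x_{n+m}$ be an independent i.i.d. testing sample. With subscripts $s$ and $t$ for the two domains, abbreviate
$$f=p_s(\mathbf x,y),\qquad a=p_s(\mathbf x),\qquad b=p_s(y),\qquad g=p_t(\mathbf x).$$
The unknown is $\rho_0=p_t(y)/b-1$.

**Operator Notations.** Define
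$$T\varphi=\frac1a\int f\varphi\,dy,\qquad T^*\psi=\frac1b\int f\psi\,d\mathbf x,\qquad \eta=\frac ga-1 .$$
The operators $T:L^2(b)\to L^2(a)$ and $T^*$ are adjoint and preserve mean-zero functions. Target shift gives
$$g=a+\int f\rho_0\,dy,\qquad\text{that is,}\qquad T\rho_0=\eta. \tag{1}$$

**Identifiability.** As in Kim et al., the following condition is in force throughout.

**Condition 1.** The operator $T$ is injective on mean-zero functions.

**Regularization.** Since the inverse of $T$ is unbounded, (1) is replaced by $(\alpha I+T^*T)\rho=T^*\eta$ with $\alpha>0$.

## 3 The Estimator of the Weight Function

For a bandwidth $h$ and a kernel $K_h$, write $\kappa(t,u)=h^{-1}K_h(t-u,t)$ for $t,u\in[0,1]$.

**Definition 1.** A *generalized kernel of order $\ell\ge1$* is a nonnegative kernel such that, for all $t\in[0,1]$,
$$\int_0^1(t-u)^j\kappa(t,u)\,du=\mathbf 1\{j=0\},\qquad 0\le j<\ell .$$
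This is the definition of Kim et al. If nonnegativity is dropped, we call the kernel *signed*.

For vector arguments, $\kappa$ denotes a product of such kernels over the coordinates. Set
$$\hat f=\frac1n\sum_{i\le n}\kappa(\mathbf x,\mathbf x_i)\kappa(y,y_i),\qquad \hat a=\frac1n\sum_{i\le n}\kappa(\mathbf x,\mathbf x_i),$$
$$\hat b=\frac1n\sum_{i\le n}\kappa(y,y_i),\qquad \hat g=\frac1m\sum_{i>n}\kappa(\mathbf x,\mathbf x_i).$$
Substituting these for $f,a,b,g$ defines $\hat T$, $\hat T^*$ and $\hat\eta$. The estimator in the theorem of Kim et al. is
$$\hat\rho_\alpha=(\alpha I+\hat T^*\hat T)^{-1}\hat T^*\hat\eta . \tag{2}$$
The estimated operators need not preserve means, so they act on the full $L^2$ spaces.

## 4 Theoretical Analysis

We keep the assumptions of Kim et al. and their numbering. Limits are taken as $n,m\to\infty$ and $h\to0$. The letters $c,C$ denote positive constants independent of $n,m,h,\alpha$.

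**Assumption 1.** $\iint f^2/(ab)\,d\mathbf x\,dy<\infty$.

Thus $T$ is compact. On mean-zero functions, let $\lambda_i\in(0,1]$ be its singular values and $\varphi_i\in L^2(b)$ the corresponding singular functions.

**Assumption 2.** $\rho_0\in L^2(b)$ and $\sum_i\lambda_i^{-2\beta}\langle\rho_0,\varphi_i\rangle^2<\infty$ for some $\beta>0$.

**Assumption 3.** On their unit cubes, $f,a,g$ are $k\ge1$ times continuously differentiable and at least $\epsilon>0$.

The same then holds for $b$. The weighted $L^2$ norms are therefore equivalent to the Lebesgue ones, and from now on $\|\cdot\|$ is the Lebesgue $L^2$ norm. Put $\gamma=\min(k,\ell)$.

**Assumption 4.** $|\kappa(t,u)|\le Ch^{-1}\mathbf 1\{|t-u|\le Ch\}$.

**Assumption 5.** $\log n/(nh^{p+1})\to0$ and $\log m/(mh^p)\to0$.

**Remark 1.** Three points of notation deserve mention. Kim et al. print $n$ for $m$ in the normalization of $\hat g$. Their Assumption 4 omits the scaling of the support by $h$, which is present in the work they take it from (Darolles et al., 2011). Their main text does not define $\gamma$, and we use the usual bias exponent of that work.

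Like Kim et al. (their Remark 4), we use the uniform consistency of generalized kernel density estimates under Assumptions 3–5 (Darolles et al., 2011, Supplement, Appendix B):
$$\sup|\hat a-a|+\sup|\hat b-b|=o_p(1). \tag{3}$$

**Remark 2.** Statements such as (3) tacitly require a little regularity of $\kappa$ in $t$. It suffices that $\kappa(\cdot,u)$ be Lipschitz on each interval of a partition independent of $u$, with the Lipschitz constant and the number of intervals polynomial in $1/h$. Indeed, Bernstein's inequality bounds the probability of a fixed deviation at one point by $2e^{-cnh^p}$, and a union bound over a grid of polynomial size gives (3). For kernels with no regularity, Section B dispenses with (3).

**Theorem 1.** *In this setting, let $\beta\ge2$. For any sequence $\alpha>0$,*
$$\|\hat\rho_\alpha-\rho_0\|^2=O_p\left(\alpha^2+\frac1{\alpha^2}\Big[\frac1n+h^{2\gamma}+\frac1{mh^p}\Big]\right). \tag{4}$$
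*In particular, $\hat\rho_\alpha$ is consistent if $\alpha\to0$, $n\alpha^2\to\infty$ and $h^{2\gamma}+(mh^p)^{-1}=o(\alpha^2)$. For signed kernels of any order, (4) holds with $(nh^p)^{-2}$ added inside the square brackets.*

The proof is in Section A.

**Remark 3.** Put $\delta=(nh^{p+1})^{-1}+h^{2\gamma}$ and $\mu=\sqrt{\log m/(mh^p)}$. The rate stated by Kim et al. is
$$\alpha^2+\delta(\delta+1)\alpha^{\beta-2}+\frac{\delta+1}{\alpha^2}\Big[\frac1n+h^{2\gamma}+\mu(h^\gamma+\mu)\Big]. \tag{5}$$
This dominates the rate in (4), and their conditions for consistency imply ours. Hence Theorem 1 contains both of their assertions.

**Remark 4.** The extra term for signed kernels is absorbed whenever $m=O(n^2h^p)$, in particular when $m=O(n)$. It is also absorbed when $nh^{p+\min(p,\gamma)}\ge c$. In these cases (4) and (5) hold for kernels of every order. Some restriction is necessary, as Section C gives a signed kernel for which (5) is false.

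## 5 Discussions

The regularity assumption enters the proof only through the representation $\rho_0=T^*Tw$. The operator error is then needed only at $w$, where the variable being integrated out costs no power of $h$. This is why $\delta$ is absent from (4).

Like the original theorem, ours concerns the integral-operator estimator (2). It does not address the matrix version that Kim et al. use for computation, and we do not claim that the rate is minimax.

# Supplementary Materials

## A Lemmas and Proof of Theorem 1

The kernel may be signed until the last paragraph of this section. Write
$$\sigma=\frac1{nh^p},\qquad \tau=n^{-1/2}+h^\gamma+(mh^p)^{-1/2}+\sigma .$$
By (3), the event $\Omega=\{\epsilon/2\le\hat a,\hat b\le C\text{ everywhere}\}$ has probability tending to one. We divide by $\hat a$ or $\hat b$ only on $\Omega$. Expectations are never conditioned on $\Omega$.

We use three elementary facts. First, in dimension $d$, Assumption 4 gives
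$$|\kappa|\le Ch^{-d},\qquad \int|\kappa(t,u)|\,du\le C,\qquad\int|\kappa(t,u)|\,dt\le C. \tag{6}$$
Second, Taylor expansion to degree $\gamma-1$ and Definition 1 give
$$\sup|\mathbb E\hat v-v|\le Ch^\gamma\qquad\text{for }v=f,a,b,g. \tag{7}$$
Third, let $\bar\xi$ be the average of $N$ i.i.d. variables with $\mathbb E|\xi|\le C$ and $|\xi|\le L\le CN$. Expanding the powers gives
$$\operatorname{Var}\bar\xi\le \frac{CL}N,\qquad \mathbb E(\bar\xi-\mathbb E\xi)^4\le\frac{16\,\mathbb E\xi^4}{N^3}+\frac{3(\mathbb E\xi^2)^2}{N^2}\le \frac{CL^2}{N^2}. \tag{8}$$
By (6) and Assumption 5, this applies to each density estimate with $L=Ch^{-d}$, uniformly in the evaluation point.

**Lemma 1.** *(i) On $\Omega$, $\|(\alpha I+\hat T^*\hat T)^{-1}\|\le C/\alpha$.*

*(ii) $\|\hat T\|+\|\hat T^*\|=O_p(1)$, and $\|(\hat T^*\hat T-T^*T)w\|=O_p(\sqrt\tau)$ for each fixed $w\in L^2$.*

*Proof.* (i) By Fubini's theorem,
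$$\int\hat b\,\varphi\,\hat T^*\psi\,dy=\int\hat a\,\psi\,\hat T\varphi\,d\mathbf x. \tag{9}$$
So $\hat T^*\hat T$ is self-adjoint and nonnegative on $L^2(\hat b)$, and there the inverse has norm at most $1/\alpha$. On $\Omega$, the norm of $L^2(\hat b)$ is uniformly equivalent to $\|\cdot\|$.

(ii) Both operator norms are at most $C\|\hat f\|$, and $\mathbb E\|\hat f\|^2\le C$ by (7) and (8).

Let $w_h(u)=\int\kappa(y,u)w(y)\,dy$. Cauchy–Schwarz and (6) give $\|w_h\|\le C\|w\|$. Since $f$ is bounded,
$$\int\hat fw\,dy=\frac1n\sum_{i\le n}\kappa(\mathbf x,\mathbf x_i)w_h(y_i)$$
has variance at most $C\sigma\|w\|^2$. Together with (7) and (8), the identity
$$\hat a\,(\hat T-T)w=\int(\hat f-f)w\,dy-(\hat a-a)\,Tw$$
yields $\|(\hat T-T)w\|^2=O_p(\sigma+h^{2\gamma})=O_p(\tau)$. Exchanging $\mathbf x$ and $y$ gives the same bound for $(\hat T^*-T^*)Tw$, because $1/(nh)\le\sigma$. Finally,
$$(\hat T^*\hat T-T^*T)w=\hat T^*(\hat T-T)w+(\hat T^*-T^*)Tw.\qquad\square$$

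**Lemma 2.** *If $\rho_0$ is bounded, then $\|\hat T^*(\hat\eta-\hat T\rho_0)\|=O_p(\tau)$.*

*Proof.* The function $\rho_h(u)=\int\kappa(y,u)\rho_0(y)\,dy$ is bounded by (6). Put
$$\hat q=\hat a+\int\hat f\rho_0\,dy=\frac1n\sum_{j\le n}\kappa(\mathbf x,\mathbf x_j)\{1+\rho_h(y_j)\},\qquad Z=\frac{\hat q-\mathbb E\hat q}{a}=\frac1n\sum_{j\le n}\zeta_j .$$
Here $\zeta_j$ is centered, depends only on $z_j=(\mathbf x_j,y_j)$, and satisfies $|\zeta_j(\mathbf x)|\le C(1+|\kappa(\mathbf x,\mathbf x_j)|)$. We have
$$\hat\eta-\hat T\rho_0=\frac{\hat g-\hat q}{\hat a}=\frac{(\hat g-\mathbb E\hat q)+Z(\hat a-a)}{\hat a}-Z .$$
By (1) and (7), $\sup|\mathbb E\hat q-g|\le Ch^\gamma$. Hence (7), (8) and Cauchy–Schwarz give
$$\mathbb E\|\hat g-\mathbb E\hat q\|^2\le C\Big(\frac1{mh^p}+h^{2\gamma}\Big),\qquad \mathbb E\|Z(\hat a-a)\|^2\le C\sigma(\sigma+h^{2\gamma}).$$
Both bounds are $O(\tau^2)$, and $\|\hat T^*\|=O_p(1)$. It remains to bound $\hat T^*Z=V/\hat b$, where
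$$V(y)=\int\hat fZ\,d\mathbf x=\frac1{n^2}\sum_{i,j}H_{ij},\qquad H_{ij}=\kappa(y,y_i)\int\kappa(\mathbf x,\mathbf x_i)\zeta_j(\mathbf x)\,d\mathbf x .$$
Fix $y$. Assumption 4 gives
$$|H_{ij}|\le C|\kappa(y,y_i)|\big(1+h^{-p}\mathbf 1\{|\mathbf x_i-\mathbf x_j|\le Ch\}\big).$$
The diagonal part of $V(y)$ is thus at most $C\sigma\, n^{-1}\sum_i|\kappa(y,y_i)|$ in absolute value. By (8), its second moment is $O(\sigma^2)$.

For the off-diagonal part, we have
$$\mathbb E(H_{12}\mid z_1)=0,\qquad |\mathbb E(H_{12}\mid z_2)|=\Big|\int(\mathbb E\hat f)\,\zeta_2\,d\mathbf x\Big|\le C,\qquad \mathbb EH_{12}^2\le Ch^{-p-1}.$$
For $i\ne j$ and $i'\ne j'$, the first relation makes $\mathbb E(H_{ij}H_{i'j'})$ vanish except in two cases:

- $j=j'$ and $i\ne i'$. There are at most $n^3$ such terms, each at most $C$.
- $\{i,j\}=\{i',j'\}$. There are at most $2n^2$ such terms, each at most $Ch^{-p-1}$.

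Since $nh^{p+1}\to\infty$, we obtain, uniformly in $y$,
$$\mathbb EV(y)^2\le C\Big(\sigma^2+\frac1n+\frac1{n^2h^{p+1}}\Big)\le C\tau^2 .$$
Integrating over $y$ finishes the proof. $\square$

**Proof of Theorem 1.** By Condition 1, the $\varphi_i$ form a basis of the mean-zero functions. Since $\beta\ge2$, the series $w=\sum_i\lambda_i^{-2}\langle\rho_0,\varphi_i\rangle\varphi_i$ converges in $L^2$, and $\rho_0=T^*Tw$. In particular $\rho_0$ is bounded, because $f/b$ is.

We compare $\hat\rho_\alpha$ with $\rho_0-\alpha w$. By (2),
$$\boxed{(\alpha I+\hat T^*\hat T)(\hat\rho_\alpha-\rho_0+\alpha w)=\hat T^*(\hat\eta-\hat T\rho_0)+\alpha(\hat T^*\hat T-T^*T)w+\alpha^2w.}$$
Lemmas 1 and 2, together with $2\sqrt\tau\le\alpha+\tau/\alpha$, give
$$\|\hat\rho_\alpha-\rho_0\|=O_p\Big(\frac\tau\alpha+\sqrt\tau+\alpha\Big)=O_p\Big(\alpha+\frac\tau\alpha\Big).$$
Squaring proves the assertion for signed kernels.

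If $\kappa\ge0$, then $\int_0^1(1-u)\kappa(1,u)\,du>0$, so Definition 1 forces $\ell=\gamma=1$. Assumption 5 then gives $\sigma=h/(nh^{p+1})=o(h^\gamma)$. Thus $\sigma$ can be dropped from $\tau$, which proves (4) and the consistency statement. $\square$

## B Kernels Without Regularity

This section is needed only for kernels too irregular for (3). We show that (4) holds without (3) for every measurable nonnegative kernel satisfying Definition 1 and Assumption 4, provided $\alpha\ge1/n$. For $\alpha<1/n$, where the rates in (4) and (5) exceed $n$, we still rely on (3). A ratio with zero denominator is read as zero.

Let $\tilde a=\hat a$ where $|\hat a-a|\le\epsilon/2$, and let $\tilde a=a$ elsewhere. Define $\tilde b$ in the same way. Form $\tilde T$ and $\tilde T^*$ from $\hat f$ with these denominators, and put $\tilde\eta=(\hat g-\hat a)/\tilde a$. We have
$$\epsilon/2\le\tilde a,\tilde b\le C,\qquad |\tilde a-a|\le|\hat a-a|,\qquad|\tilde b-b|\le|\hat b-b| .$$
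So the proofs of Lemmas 1 and 2 apply to $\tilde T,\tilde T^*,\tilde\eta$ with no use of (3).

By Bernstein's inequality and Fubini's theorem, the set of $(\mathbf x,y)$ at which a denominator was changed has expected measure at most $4e^{-cnh^p}$. This is smaller than every power of $1/n$.

Nonnegativity gives $0\le\hat f\le n\hat a\hat b$, and all four density estimates are at most $Cn$. Hence the integral kernels of $\hat T$ and $\hat T^*$, the integrand of $\hat T^*\hat\eta$, and their modified versions are all bounded by $Cn^2$. It follows that
$$\|\hat T-\tilde T\|+\|\hat T^*-\tilde T^*\|+\|\hat T^*\hat\eta-\tilde T^*\tilde\eta\|=O_p(n^{-2}).$$
Lemmas 1(ii) and 2 therefore hold for the unmodified quantities. Since $n^{-2}=o(\alpha)$, a Neumann series gives the bound in Lemma 1(i) with probability tending to one. The proof of Theorem 1 now applies unchanged.

## C Signed Kernels Need a Correction Term

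**Proposition 1.** *There are a model and a signed kernel satisfying Condition 1, Assumptions 1–5 and (3), with $\beta=4$, for which the rate (5) fails.*

*Proof.* Take $p=10$ and $f\propto\exp(x^{(1)}y)$, where $x^{(1)}$ is the first coordinate of $\mathbf x$. Uniqueness of Laplace transforms gives Condition 1. The function $\varphi_1=\lambda_1^{-2}T^*T\varphi_1$ is smooth and nonconstant. Let $\rho_0$ be a nonzero multiple of it with $|\rho_0|\le1/2$, and set $p_t(y)=(1+\rho_0)b$. For integers $N\to\infty$, choose
$$k=\ell=6,\qquad h=N^{-1},\qquad n=N^{12},\qquad m=N^{24},\qquad\alpha=N^{-3}.$$

Let $\kappa$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $5$ on $N$ equal intervals. It has order $6$ and satisfies Assumption 4, and (3) holds by Remark 2. It is symmetric, so $\rho_h\to\rho_0$ uniformly.

All the assumptions hold. The rate (5) is $O(N^{-6})$, while $\sigma=N^{-2}$. It therefore suffices to refute $\|\hat\rho_\alpha-\rho_0\|=o_p(\sigma)$. Suppose that this relation holds, and put
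$$r=\hat g-\hat q,\qquad D=\hat a(\hat T\rho_0-\eta)=\frac1n\sum_{j\le n}\kappa(\mathbf x,\mathbf x_j)\{\rho_h(y_j)-\eta(\mathbf x)\}.$$
By (7) and (8), both have means $O(h^6)$ and fourth moments $O(\sigma^2)$, uniformly in $\mathbf x$.

Since $\alpha=o(\sigma)$, the function $\hat T^*(r/\hat a)=\alpha\hat\rho_\alpha+\hat T^*\hat T(\hat\rho_\alpha-\rho_0)$ has norm $o_p(\sigma)$. Integrating it against $\hat b\rho_0$ and using (9) gives
$$\int r\eta\,d\mathbf x+\int\frac{rD}{\hat a}\,d\mathbf x=o_p(\sigma).$$
The first integral has mean $O(h^6)$ and is a difference of two averages of bounded i.i.d. variables, so it is $O_p(N^{-6})$. By (3) and $\int|rD|=O_p(\sigma)$, we conclude that $J=\int rD/a\,d\mathbf x$ is $o_p(\sigma)$. As $\mathbb EJ^2\le C\sigma^2$, uniform integrability gives $\mathbb EJ=o(\sigma)$.

On the other hand, independence gives, uniformly in $\mathbf x$,
$$\mathbb E(rD)=-\frac1n\,\mathbb E\Big[\kappa(\mathbf x,\mathbf x_1)^2\{1+\rho_h(y_1)\}\{\rho_h(y_1)-\eta(\mathbf x)\}\Big]+O(N^{-12}).$$
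Given $\mathbf x_1$ in the support of $\kappa(\mathbf x,\cdot)$, the product of the two braces has conditional mean $\operatorname{Var}\{\rho_0(y_1)\mid\mathbf x_1\}+o(1)$, uniformly. This is at least $c$ for large $N$, because $f/a$ is bounded below and $\rho_0$ is nonconstant.

Finally, $\kappa(\mathbf x,\cdot)$ integrates to one on a cube of volume $h^p$, so Cauchy–Schwarz gives $\mathbb E\kappa(\mathbf x,\mathbf x_1)^2\ge\epsilon h^{-p}$. Thus $\mathbb EJ\le-c\sigma$ for large $N$, a contradiction. $\square$
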